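# Maximal Order of One-Derivative Multipoint Methods with Smooth Weight Functions of Residual Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximal order of convergence is determined for multipoint weight function methods for a simple root of $\Gamma(s)=0$. The methods considered are without memory. They use $k-1$ values of $\Gamma$ and one value of $\Gamma'$, taken at the current iterate. Their weights are $C^\infty$ functions of ratios of residuals, and only the first $d$ residuals serve as denominators. For all $1\le d\le k-1$ the maximal order is proved to be $2^{d-1}\lfloor (k-d+2)^2/4\rfloor$, and it is attained with rational weights. For fixed $d$ the order thus grows only quadratically in $k$. The fourth and eighth order families of Thangkhenpau and Panday have the largest possible efficiency index for $d=1$ and $d=2$ respectively. Smoothness is essential: with $C^1$ weights, order $2^{k-1}$ is attained already for $d=1$.**

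***Index Terms*—Iterative method, Weight function, Order barrier, Efficiency index, Kung-Traub bound.**

## I. Introduction

MULTIPOINT methods approximate a simple root $\alpha$ of a real nonlinear equation

$$\Gamma(s)=0 \tag{1}$$

by sampling $\Gamma$ several times in each iteration [1], [2]. A method of order $p$ with $k$ evaluations has efficiency index $p^{1/k}$ [3]. Kung and Traub [4] constructed methods without memory of order $2^{k-1}$ and conjectured that this order is maximal. Woźniakowski [5] proved the bound for Hermitian information, and Colbrook [6] recently proved it in general.

Many explicit methods multiply a Newton-type correction by a weight function of ratios of residuals. King [7] obtained order four with three evaluations in this way, and Neta [8] obtained order six with four. Bi et al. [9] and Džunić et al. [10] reached order eight, and Sharifi et al. [11] reached order sixteen. Zhanlav et al. [12] gave necessary and sufficient conditions for orders four and eight.

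Our starting point is the work of Thangkhenpau and Panday [13]. Their weights depend only on $\delta=\Gamma(y_n)/\Gamma(s_n)$ and $\phi=\Gamma(z_n)/\Gamma(s_n)$, which have the first residual as a common denominator. Their fourth order family needs nothing else. Their eighth order family also contains the divided difference $\Gamma[z_n,y_n]$, which amounts to a division by the second residual. We ask whether this division can be avoided, and how far either design can be taken with more steps and better weights.

Fix $1\le d\le k-1$, put $j'=\min(j,d)-1$, and consider the methods

$$\begin{aligned}
y_0&=s_n,\\
y_j&=y_{j'}-\frac{\Gamma(y_{j'})}{\Gamma'(s_n)}\,W_j(x_1,\dots,x_{j-1}), &&1\le j\le k-1,\\
x_j&=\frac{\Gamma(y_j)}{\Gamma(y_{j'})}, &&1\le j\le k-2,\\
s_{n+1}&=y_{k-1}.
\end{aligned}\tag{2}$$

They use $k$ evaluations, and the denominators of the ratios are among $\Gamma(y_0),\dots,\Gamma(y_{d-1})$. We call $d$ the *depth*. The intermediate points are not required to improve on one another. We prove that the maximal order of (2) with $C^\infty$ weights is

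$$p(k,d)=2^{d-1}\left\lfloor\frac{(k-d+2)^2}{4}\right\rfloor. \tag{3}$$

To our knowledge, the best general upper bound previously available for (2) was $2^{k-1}$. The closest result in form is the bound $\ell_1\prod_{i\ge2}(\ell_i+1)$ for evaluations made in parallel groups of sizes $\ell_i$ [6, Corollary 1.3], which gives the numbers (3) for suitable group sizes. It does not imply our bound, because each point of (2) may depend on all earlier values. In fact, Theorem 3 shows that methods of the same form with $C^1$ weights reach order $2^{k-1}$.

Section II constructs methods of order (3), proves the matching bound and examines the role of smoothness. Section III gives numerical values and comparisons, and Section IV concludes the paper.

## II. Development of Methods and Order Analysis

Throughout, *smooth* means $C^\infty$ and $\varepsilon_n=s_n-\alpha$. A method has order at least $p$ if $\varepsilon_{n+1}=O(|\varepsilon_n|^p)$ as $s_n\to\alpha$, for every smooth $\Gamma$ with a simple root $\alpha$. Square brackets denote divided differences, with repeated nodes allowed.

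### A. The Class of Methods

The weight $W_1$ is a constant. Define successively

$$\theta_1=W_1,\qquad \theta_j=W_j(1-\theta_1,\dots,1-\theta_{j-1}). \tag{4}$$

We call $(1-\theta_1,\dots,1-\theta_{k-2})$ the *limit point*. Each weight needs to be defined and regular only near the point at which it is evaluated in (4).

Put $u=\Gamma(s_n)/\Gamma'(s_n)$ and

$$F(\tau)=\frac{\Gamma(s_n-u\tau)}{\Gamma(s_n)},\qquad y_j=s_n-u\tau_j,\qquad \delta_j=F(\tau_j). \tag{5}$$

Then $F(0)=1$, $F'(0)=-1$, $\tau_0=0$ and $\delta_0=1$, and (2) becomes

$$\tau_j=\tau_{j'}+\delta_{j'}W_j,\qquad x_j=1+W_j\,F[\tau_{j'},\tau_j],\qquad \delta_j=\delta_{j'}x_j. \tag{6}$$

We use (6) to define $x_j$ also when $\delta_{j'}=0$. In that case $y_{j'}$ is the root and all later points coincide with it. On bounded intervals $F'=-1+O(\varepsilon_n)$. Hence, for continuous weights, $x_j\to1-\theta_j$ and the method is well defined near $\alpha$.

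Both families of [13] are of the form (2). Let

$$H(\delta)=\frac13\left[\frac{1-3\delta}{1-4\delta}+\frac{2-\gamma\delta^3}{1-\delta}\right]=1+\delta+O(\delta^2). \tag{7}$$

The fourth order family has $k=3$, $d=1$, $W_1=1$ and $W_2=H(x_1)$. The eighth order family with a smooth weight $\eta$ has $k=4$, $d=2$, $W_1=1$ and

$$\begin{aligned}
W_2&=\frac{H(x_1)-1}{x_1},\qquad W_3=W_2+\frac{x_2\,\eta(x_1,x_1x_2)}{\Delta},\\
\Delta&=\frac{1-x_2}{W_2}+\frac{x_1W_2}{H(x_1)}\left(\frac{1-x_1x_2}{H(x_1)}-1\right).
\end{aligned}\tag{8}$$

These weights are smooth at the origin, where $W_2=\Delta=1$.

For any method (2), let $m$ be the number of indices $j\in\{d,\dots,k-2\}$ with $\theta_j=1$, and let $r$ be the number with $\theta_j\ne1$. Thus

$$k=d+m+r+1.$$

### B. A Family of Methods of Maximal Order

The construction combines the inverse interpolation of Kung and Traub [4] with the classical device of reusing a slope for several steps [1].

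Let $d\ge1$ and $m,r\ge0$ be given, and put $J=d+r$. Choose distinct numbers $\theta_d,\dots,\theta_{J-1}$, none equal to $0$ or $1$. Let $P_j$ be the polynomial of degree at most $j+1$ with $P_j(1)=0$, $P_j'(1)=-1$ and $P_j(\delta_i)=\tau_i$ for $1\le i\le j$. Its Newton form is

$$P_j(v)=\sum_{i=0}^{j}\delta_i\Psi_i\,\pi_i(v),\qquad \pi_i(v)=(1-v)\prod_{l=0}^{i-1}\Big(1-\frac{v}{\delta_l}\Big). \tag{9}$$

Here $\Psi_0=1$, and the condition $P_j(\delta_j)=\tau_j$ gives

$$\pi_j(\delta_j)\,\Psi_j=\frac{\tau_j-P_{j-1}(0)}{\delta_j}+\sum_{i=0}^{j-1}\Psi_i\,\frac{\delta_i}{\delta_j}\big(1-\pi_i(\delta_j)\big). \tag{10}$$

In the variables (5), the family is

$$\begin{aligned}
\tau_j&=P_{j-1}(0), &&1\le j\le d-1,\\
\tau_j&=\tau_{d-1}+\theta_j\delta_{d-1}, &&d\le j\le J-1,\\
\tau_J&=P_{J-1}(0),\\
\tau_{j+1}&=\tau_j+\Psi_J\,\delta_j, &&J\le j\le J+m-1.
\end{aligned}\tag{11}$$

We call the $r$ points in the second line *probes*. They serve only to collect information.

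*Theorem 1:* The scheme (11) is a method (2) of depth $d$ with $k=d+m+r+1$ evaluations. Its weights are rational and smooth at the limit point, and $\theta_j=1$ at every index other than those of the probes. Its order is at least $2^{d-1}(m+1)(r+2)$.

*Proof:* Put $\theta_j=1$ at the remaining indices. Call a rational function of the $x_j$ *regular* if it has no singularity at the point $x_j=1-\theta_j$, and call its value there its *limit*.

For $0\le l<j\le J$, the ratio $\delta_j/\delta_l$ is regular and its limit differs from $1$. There are three cases.

- If $l\le d-2$, the ratio is a product of variables that includes $x_{l+1}$, so its limit is $0$.
- If $l=d-1$, it equals $x_j$, with limit $1-\theta_j$.
- If $l\ge d$, it equals $x_j/x_l$, with limit $(1-\theta_j)/(1-\theta_l)$.

Hence $\pi_j(\delta_j)$ is regular with a nonzero limit, and this limit is $1$ when $\theta_j=1$.

We show by induction that $\Psi_j$ is regular, with limit $0$ at a probe and limit $1$ otherwise. The term $i=0$ of the sum in (10) equals $1$. For $i\ge1$, each term in the expansion of $1-\pi_i(\delta_j)$ contains a factor $\delta_j/\delta_l$ with $l<i$. Multiplication by $\delta_i/\delta_j$ turns this factor into $\delta_i/\delta_l$, so the $i$th term of the sum is regular. Its limit is $0$, because $\delta_i/\delta_l$ has limit $0$ when $i\le d-1$, and $\Psi_i$ has limit $0$ at a probe.

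The first term on the right of (10) vanishes except at a probe. There it equals

$$\frac1{x_j}\Big(\theta_j-\sum_{i=d-1}^{j-1}\Psi_i\frac{\delta_i}{\delta_{d-1}}\Big),$$

which is regular with limit $-1$. This completes the induction.

The weights of (11) are $W_j=\Psi_{j-1}$ for $j\le d-1$, $W_j=\theta_j$ at the probes, and

$$W_J=\sum_{i=d-1}^{J-1}\Psi_i\frac{\delta_i}{\delta_{d-1}},\qquad W_{j+1}=W_j+x_j\Psi_J\quad(j\ge J).$$

They are regular and satisfy (4).

To find the order, put $v_j=\Gamma(y_j)$. If $v_j=0$ for some $j\le d-1$ or for $j=J$, then $s_{n+1}=\alpha$. Otherwise, for small $\varepsilon_n$, the residuals used as interpolation nodes are nonzero and distinct. The polynomial $Q_j(v)=s_n-uP_j(v/v_0)$ interpolates the local inverse of $\Gamma$ at $v_0,v_0,v_1,\dots,v_j$. Therefore

$$Q_j(0)-\alpha=O(v_0^2v_1\cdots v_j). \tag{12}$$

It follows that $v_j=O(\varepsilon_n^{2^j})$ for $j\le d-1$. At each probe, $v_j=x_jv_{d-1}=O(\varepsilon_n^{2^{d-1}})$. With $\sigma=2^{d-1}(r+2)$ we obtain

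$$v_0^2v_1\cdots v_{J-1}=O(\varepsilon_n^\sigma),\qquad y_J-\alpha=O(\varepsilon_n^\sigma).$$

This settles the case $m=0$. For $m\ge1$, (9) and (12) give

$$\frac{\Psi_J}{\Gamma'(s_n)}=\frac{y_J-Q_J(0)}{v_J}=\frac{y_J-\alpha}{v_J}+O(\varepsilon_n^\sigma)=\frac1{\Gamma'(\alpha)}+O(\varepsilon_n^\sigma).$$

Each of the last $m$ steps thus multiplies the error by $O(\varepsilon_n^\sigma)$, and $\varepsilon_{n+1}=O(\varepsilon_n^{(m+1)\sigma})$. ■

*Particular Case:* Take $d=1$, $r=1$, $m=2$ and $\theta_1=2$. With $\delta=\Gamma(y_1)/\Gamma(s_n)$ and $\phi=\Gamma(y_2)/\Gamma(s_n)$, we obtain the ninth order method

$$\begin{aligned}
y_1&=s_n-2\frac{\Gamma(s_n)}{\Gamma'(s_n)},\\
y_2&=s_n-(1+D)\frac{\Gamma(s_n)}{\Gamma'(s_n)}, & D&=\frac{1+\delta}{(1-\delta)^2},\\
y_3&=y_2-\Psi\,\frac{\Gamma(y_2)}{\Gamma'(s_n)}, & \Psi&=\frac{1+D(2-\phi)}{(1-\phi)^2(1-\phi/\delta)},\\
s_{n+1}&=y_3-\Psi\,\frac{\Gamma(y_3)}{\Gamma'(s_n)}.
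\end{aligned}\tag{13}$$

Here $\delta\to-1$, so the quotient $\phi/\delta$ is smooth at the limit point.

### C. The Order Barrier

We first find a Taylor term of the error that no smooth weights can remove. The argument linearises the method about functions that leave all the sampled values unchanged. It is modelled on two classical arguments: the order bound for explicit Runge-Kutta methods obtained from the stability polynomial [14], and the use of the node polynomial to bound the degree of a quadrature rule.

The *index sum* of a monomial $\beta_{l_0}\cdots\beta_{l_m}$ is $l_0+\dots+l_m$.

*Lemma 1:* Let $W_1,\dots,W_{\ell+1}$ be smooth weights, with $\theta_j$ as in (4). Suppose that exactly $m$ of $\theta_1,\dots,\theta_\ell$ equal $1$, and put $r=\ell-m$. Let $V$ be a polynomial with $V(1)\neq0$, and let $L\ge2r+1$. For small $\beta=(\beta_0,\dots,\beta_L)$ define

$$G(t)=1-t+V(t)\sum_{l=0}^{L}\beta_lt^l,\qquad t_j=W_j\big(G(t_1),\dots,G(t_{j-1})\big), \tag{14}$$

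and let $t^*$ be the root of $G$ near $1$. Then the Taylor series of $t_{\ell+1}-t^*$ at $\beta=0$ contains a monomial of degree $m+1$ whose index sum is at most $(m+1)(r+1)-1$.

*Proof:* Put

$$R(t)=\prod_{j\le\ell,\ \theta_j\ne1}(t-\theta_j),\qquad \Omega(t)=(t-1)R(t).$$

Thus $\deg\Omega=r+1$ and $R(1)\ne0$. Substitute

$$\sum_l\beta_lt^l=\Omega(t)q(t)+\zeta h(t), \tag{15}$$

where $q=\sum q_it^i$ and $h=\sum h_it^i$ have degree at most $r$, and $q$ and $\zeta$ are small.

At $\zeta=0$ we have $G(\theta_j)=1-\theta_j$ for $j\le\ell$, and $G(1)=0$. Hence $t_j=\theta_j$ and $t^*=1$, whatever $q$ is. Write $x_j=G(t_j)$, and let a dot denote the derivative in $\zeta$ at $\zeta=0$. Then

$$\dot t_j=\sum_{i<j}A_{ji}\dot x_i,\qquad \dot x_j=V(\theta_j)h(\theta_j)+\big(-1+V(\theta_j)\Omega'(\theta_j)q(\theta_j)\big)\dot t_j.$$

The $A_{ji}$ are partial derivatives of the weights at the limit point, so they do not depend on $q$ or $h$. By induction, $\dot t_{\ell+1}$ is a linear combination, with constant coefficients, of products

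$$h(\theta_{j_0})\,q(\theta_{j_1})\cdots q(\theta_{j_i}),\qquad 1\le j_0<j_1<\dots<j_i\le\ell.$$

For the root, implicit differentiation gives

$$\dot t^*=\frac{V(1)h(1)}{1-V(1)R(1)q(1)}.$$

The part of $\dot t_{\ell+1}-\dot t^*$ that has degree $m$ in $q$ is therefore

$$T(h,q)=\sum_{I}C_I\,h(\theta_{j_0})q(\theta_{j_1})\cdots q(\theta_{j_m})-C\,h(1)q(1)^m. \tag{16}$$

Here $I=\{j_0<\dots<j_m\}$ runs over the subsets of $\{1,\dots,\ell\}$ with $m+1$ elements, the $C_I$ are constants, and $C=V(1)^{m+1}R(1)^m\ne0$.

Suppose that the lemma is false. The substitution (15) is linear, so $T$ arises only from monomials of degree $m+1$ in $\beta$. By assumption, all of these have index sum at least $(m+1)(r+1)$. The coefficient of $t^l$ in $\Omega q$ involves only those $q_i$ with $i\ge l-(r+1)$. Consequently every monomial $q_{i_0}\cdots q_{i_m}$ of $T(q,q)$ has index sum at least

$$(m+1)(r+1)-m(r+1)=r+1.$$

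The coefficient of $q_{i_0}\cdots q_{i_m}$ in $q(z_0)\cdots q(z_m)$ is the monomial symmetric polynomial in $z_0,\dots,z_m$ with exponents $i_0,\dots,i_m$. Those with $i_0+\dots+i_m\le r$ span the symmetric polynomials of degree at most $r$. Hence (16) gives

$$\sum_I C_I\,S(\theta_{j_0},\dots,\theta_{j_m})=C\,S(1,\dots,1) \tag{17}$$

for every symmetric polynomial $S$ of degree at most $r$.

Now choose

$$S(z_0,\dots,z_m)=\Pi[z_0,\dots,z_m],\qquad \Pi(t)=\prod_{j=1}^{\ell}(t-\theta_j)=(t-1)^mR(t).$$

This $S$ is symmetric and has degree $\ell-m=r$. For every $I$, the polynomial $\prod_{j\in I}(t-\theta_j)$ divides $\Pi$, so $S(\theta_{j_0},\dots,\theta_{j_m})=0$. However,

$$S(1,\dots,1)=\frac{\Pi^{(m)}(1)}{m!}=R(1)\ne0.$$

This contradicts (17). ■

*Theorem 2:* Consider a method (2) of depth $d$ with $k$ evaluations and smooth weights. Let $m$ and $r$ be as in Section II-A, and let $N\ge2k$. Then there are a positive integer

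$$p\le 2^{d-1}(m+1)(r+2) \tag{18}$$

and a nonzero polynomial $K$ such that, for every $\Gamma(s)=s+c_2s^2+\dots+c_Ns^N$, the error equation at $\alpha=0$ is

$$\varepsilon_{n+1}=K(c_2,\dots,c_N)\,\varepsilon_n^p+O(\varepsilon_n^{p+1}).$$

Consequently, the maximal order of the methods (2) with smooth weights is the number $p(k,d)$ in (3).

*Proof:* Apply (6) to

$$F(\tau)=1-\tau+\sum_{j=2}^Nb_j\tau^j,$$

and let $\tau^*$ be the root of $F$ near $1$. All quantities in (6), and also $E=\tau_{k-1}-\tau^*$, are smooth functions of $b$ near $0$.

Give $b_j$ the *grade* $j-1$, and give a monomial the sum of the grades of its factors. For smooth $f$, let $\nu(f)$ be the least grade of a monomial in its Taylor series at $0$. Then $\nu(f_1f_2)=\nu(f_1)+\nu(f_2)$. We prove by induction on $d$ that

$$\nu(E)\le2^{d-1}(m+1)(r+2)-1. \tag{19}$$

*Step 1: the first residuals.* For $1\le i\le d-1$, the first $i$ steps form a method of depth $i$ with $i+1$ evaluations and $m=r=0$. The induction hypothesis gives $\nu(\tau_i-\tau^*)\le2^i-1$. Also $\delta_i=F[\tau_i,\tau^*](\tau_i-\tau^*)$, where the first factor equals $-1$ at $b=0$. Since $\delta_0=1$, we have

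$$\nu(\delta_i)\le2^i-1,\qquad 0\le i\le d-1. \tag{20}$$

For $d=1$ this needs no hypothesis, so the remaining steps also start the induction.

*Step 2: a change of coordinates.* Put $\omega_0(\tau)=\tau^2$ and $\omega_i(\tau)=\omega_{i-1}(\tau)(\tau-\tau_{\min(i,d-1)})$. Expand

$$F(\tau)=1-\tau+\sum_{i=0}^{N-2}g_i\,\omega_i(\tau). \tag{21}$$

Each $b_j$ equals $g_{j-2}$ plus a combination, with smooth coefficients, of the $g_i$ with $i>j-2$. Conversely, each $g_i$ equals $b_{i+2}$ plus such a combination of the $b_j$ with $j>i+2$. Thus the $g_i$ are local coordinates. If $g_i$ is given the grade $i+1$, neither substitution lowers grades, so $\nu$ is the same in both coordinate systems.

Write $a=(g_0,\dots,g_{d-2})$. For $1\le j\le d-1$ and $i\ge j$, the polynomial $\omega_i$ is divisible by $(\tau-\tau_{j-1})(\tau-\tau_j)$, so it does not contribute to $F[\tau_{j-1},\tau_j]$. By (6) and induction on $j$, the quantities $\tau_j$, $x_j$ and $\delta_j$ with $j\le d-1$ depend only on $a$.

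*Step 3: rescaling at the last denominator.* Put $\rho=\delta_{d-1}$ and $\mu=\delta_0\cdots\delta_{d-2}$, an empty product being $1$. For $\tau=\tau_{d-1}+\rho t$ and $0\le i\le d-1$, (6) gives $\tau-\tau_i=\delta_iU_i(t,a)$, where

$$U_{d-1}=t,\qquad U_i=W_{i+1}+x_{i+1}U_{i+1}.$$

At $a=0$ we have $W_{i+1}+x_{i+1}=1$, so $U_i(1,0)=1$ for all $i$. Hence $V=U_0\prod_{i=0}^{d-1}U_i$ satisfies $V(1,0)=1$.

Define $G(t)=1+t\,F[\tau_{d-1},\tau_{d-1}+\rho t]$, so that $F(\tau_{d-1}+\rho t)=\rho G(t)$. From (21),

$$G(t)=G_a(t)+V(t,a)\sum_{l=0}^{N-d-1}\beta_lt^l,\qquad \beta_l=\mu\rho^l\,g_{d-1+l}. \tag{22}$$

Here $G_a$ is a polynomial whose coefficients depend smoothly on $a$ alone, and $G_0(t)=1-t$.

For $j\ge d$, the recursion (6) reads

$$t_j=W_j(x_1,\dots,x_{j-1}),\qquad \tau_j=\tau_{d-1}+\rho t_j,\qquad x_j=G(t_j).$$

Moreover, $\tau^*=\tau_{d-1}+\rho t^*$, where $t^*$ is the root of $G$ near $1$. Thus $E=\rho\,\widehat E(a,\beta)$, where $\widehat E=t_{k-1}-t^*$ is a smooth function of $a$ and $\beta$ regarded as independent variables.

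*Step 4: the surviving term.* Lemma 1 applies to $\widehat E(0,\beta)$, with the weights $W_d,\dots,W_{k-1}$ and with $x_1,\dots,x_{d-1}$ fixed at their limits. The condition on $L$ holds because $N-d-1\ge2r+1$. The lemma gives a monomial $\beta_{l_0}\cdots\beta_{l_m}$ with

$$\sum_{i=0}^m(l_i+1)\le(m+1)(r+2)-1 \tag{23}$$

whose coefficient $B(a)$ in the Taylor series of $\widehat E$ satisfies $B(0)\ne0$.

Under the substitution in (22), distinct monomials in $\beta$ give distinct monomials in $g_{d-1},g_d,\dots$, multiplied by series in $a$. So the contribution $\rho B(a)\beta_{l_0}\cdots\beta_{l_m}$ to $E$ cannot be cancelled.

By (20), $\nu(\rho)\le2^{d-1}-1$ and $\nu(\mu)\le2^{d-1}-d$. Therefore

$$\nu(\beta_l)\le(2^{d-1}-d)+l(2^{d-1}-1)+(d+l)=2^{d-1}(l+1).$$

Together with (23), this gives

$$\nu(E)\le2^{d-1}-1+2^{d-1}\big((m+1)(r+2)-1\big),$$

which is (19).

*Step 5: the error equation.* For $\Gamma(s)=s+c_2s^2+\dots+c_Ns^N$, the function (5) has coefficients

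$$b_j=(-1)^ju^{j-1}\frac{\Gamma^{(j)}(s_n)}{j!\,\Gamma'(s_n)}=(-1)^jc_j\varepsilon_n^{j-1}+O(\varepsilon_n^j).$$

Also $\varepsilon_{n+1}=-uE$ and $u=\varepsilon_n+O(\varepsilon_n^2)$. Let $E_0$ be the part of lowest grade in the Taylor series of $E$ in $b$. The error equation holds with $p=\nu(E)+1$ and $K=-E_0(c_2,-c_3,c_4,\dots)$, which is a nonzero polynomial. This proves (18).

Finally, $(m+1)+(r+2)=k-d+2$, so the right side of (18) is at most $p(k,d)$. Equality holds for $m=\lfloor(k-d)/2\rfloor$, which lies between $0$ and $k-d-1$. Theorem 1 attains this value. ■

*Corollary 1:* The following hold for the methods (2) with smooth weights.

1. Order $2^{k-1}$ is attainable if and only if $d\ge k-2$.
2. For fixed depth $d$, the largest efficiency index is $2^{(d+1)/(d+2)}$. It is attained only with $k=d+2$ evaluations.
3. Among methods with every $\theta_j$ equal to $1$, the maximal order is $2^d(k-d)$.

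*Proof:* We have $p(k,d)=2^{k-1}$ for $k=d+1$ and for $k=d+2$. For $k\ge d+2$,

$$\frac{p(k+1,d)}{p(k,d)}=1+\frac1{\lfloor(k-d+2)/2\rfloor}\le\frac32<2^{2/3}\le2^{(d+1)/(d+2)}<2.$$

This gives the first two statements. The third is the case $r=0$ of Theorems 1 and 2. ■

### D. The Role of Smoothness

The barrier disappears if the weights are only required to have continuous first derivatives. The idea is to switch off the singular terms of the Kung-Traub method wherever the root has already been found to sufficient accuracy.

*Theorem 3:* For every $k\ge3$ there is a method (2) of depth $1$, with $k$ evaluations and weights of class $C^1$ near the limit point, whose order is at least $2^{k-1}$.

*Proof:* For $d=k-1$ and $m=r=0$, the scheme (11) is the Kung-Traub method, of order $2^{k-1}$. It reads

$$\tau_1=1,\qquad\tau_{i+1}=\tau_i+\delta_i\Psi_i(\xi_1,\dots,\xi_i),\qquad \xi_l=\delta_l/\delta_{l-1}.$$

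By the proof of Theorem 1, $\Psi_i$ is smooth near $0$ and $\Psi_i(0)=1$.

Let $M=2^k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. Near the origin define

$$Z_i(\delta_1,\dots,\delta_i)=(\Psi_i-1)\prod_{l=1}^i\chi\Big(\frac{\xi_l^M}{\delta_1}\Big)\,\chi\Big(\frac{\delta_1^M}{\delta_l}\Big), \tag{24}$$

with $Z_i=0$ whenever the product or some $\delta_l$ vanishes. Consider the method

$$\tau_1=1,\qquad \tau_{i+1}=\tau_i+\delta_i(1+Z_i),\qquad1\le i\le k-2. \tag{25}$$

It has depth $1$, with $x_i=\delta_i$, limit point $0$ and weights $W_j=1+\sum_{i<j}\delta_i(1+Z_i)$.

We first check that $\delta_iZ_i$ is $C^1$. Where the product in (24) is nonzero, $|\xi_l|\le|2\delta_1|^{1/M}$. Near the origin this implies $|\delta_i|\le\dots\le|\delta_1|$. Together with the factors $\chi(\delta_1^M/\delta_l)$, it shows that $Z_i$ vanishes near every point, other than the origin, that has a zero coordinate. Hence $Z_i$ is smooth away from the origin.

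The arguments of $\chi$ and $\Psi_i$ are products of integer powers of the $\delta_l$, and $z\chi'(z)$ is bounded. Therefore $Z_i$ and each $\delta_l\,\partial Z_i/\partial\delta_l$ are $O(|\delta_1|^{1/M})$. Since $|\delta_i|\le|\delta_l|$ on the support, the gradient of $\delta_iZ_i$ tends to $0$ at the origin. Also $\delta_iZ_i=o(\|\delta\|)$ there. Thus $\delta_iZ_i$ is $C^1$.

Now apply (25) to a smooth $\Gamma$. We have $\delta_1=O(\varepsilon_n)$ and

$$\delta_{i+1}=\delta_i\big(1+(1+Z_i)F[\tau_i,\tau_{i+1}]\big),\qquad F[\tau_i,\tau_{i+1}]=-1+O(\varepsilon_n).$$

Either $Z_i=0$ or $Z_i=O(\max_{l\le i}|\xi_l|)$. By induction, there is a constant $C$ with

$$|\delta_{i+1}|\le C|\varepsilon_n|\,|\delta_i|,\qquad 0\le i\le k-2. \tag{26}$$

If $\delta_1,\dots,\delta_{k-2}$ are nonzero and all the cut-off factors equal $1$, then (25) returns the Kung-Traub iterate. Otherwise, for some $l$, we have $\delta_l=0$, or $|\delta_l|<|\delta_1|^M$, or $|\delta_1|<|\xi_l|^M$. In each case (26) gives $\delta_{k-1}=O(\varepsilon_n^M)$, and so $\varepsilon_{n+1}=O(\varepsilon_n^{M+1})$. ■

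## III. Numerical Values and Comparisons

Table I lists the maximal orders and the corresponding efficiency indices. The entries are values of (3), not results of floating-point experiments.

**TABLE I.** Maximal order and efficiency index of (2) with smooth weights.

| $k$ | $d=1$ | $d=2$ | $d=3$ | Kung-Traub bound |
|---|---|---|---|---|
| 3 | **4 (1.587)** | 4 (1.587) | – | 4 (1.587) |
| 4 | 6 (1.565) | **8 (1.682)** | 8 (1.682) | 8 (1.682) |
| 5 | 9 (1.552) | 12 (1.644) | 16 (1.741) | 16 (1.741) |
| 6 | 12 (1.513) | 18 (1.619) | 24 (1.698) | 32 (1.782) |
| 7 | 16 (1.486) | 24 (1.575) | 36 (1.669) | 64 (1.811) |
| 8 | 20 (1.454) | 32 (1.542) | 48 (1.622) | 128 (1.834) |

The bold entries are attained by the two families of [13]. By Corollary 1, no method (2) of the same depth with smooth weights has a larger efficiency index, however many steps it uses.

The table also answers the questions of Section I. With four evaluations, smooth weights in $\delta$ and $\phi$ alone give order at most six, the order reached by Neta [8]. So the division by the second residual in the eighth order family cannot be replaced by a better smooth weight. If that family is extended without a third denominator, a fifth evaluation gives order at most twelve, and order sixteen needs six evaluations.

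As a check on the construction, apply (13) to $\Gamma(s)=s+s^2$ at $\alpha=0$. Then $F(\tau)=1-\tau+b\tau^2$ with $b=\varepsilon_n+O(\varepsilon_n^2)$. Direct expansion gives

$$\tau_2-\tau^*=2b^2+O(b^3),\qquad \Psi=1+2b+6b^2+27b^3+O(b^4),$$

while $-1/F'(\tau^*)=1+2b+6b^2+20b^3+O(b^4)$. Hence

$$y_2=-2\varepsilon_n^3+O(\varepsilon_n^4),\qquad y_3=10\varepsilon_n^6+O(\varepsilon_n^7),\qquad\varepsilon_{n+1}=-70\varepsilon_n^9+O(\varepsilon_n^{10}),$$

in agreement with Theorem 1.

## IV. Concluding Remarks

The methods (2) with smooth weights have maximal order $2^{d-1}\lfloor(k-d+2)^2/4\rfloor$, and the rational family (11) attains it. Within this class, the Kung-Traub order requires every evaluated residual except the last to serve as a denominator.

The barrier does not hold for $C^1$ weights. We have not determined the maximal order for weights with a fixed finite number of derivatives greater than one. Methods that evaluate $\Gamma'$ at more than one point, such as Jarratt's method, lie outside the class studied here.
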